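\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{informaltheorem}{Theorem}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Act}{\operatorname{Act}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\title{Regret under Competitive Guarantees on Every Time Window\\ for TCP Acknowledgment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Harada, Kawase, and Sumita showed that an algorithm for TCP acknowledgment can pay at most $(2+\varepsilon)\OPT$ in every realization and still have expected regret $O(\sqrt{\OPT\log(k+1)}+\log(1/\varepsilon))$ against $k$ experts.
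The classical greedy algorithm is safe in a stronger sense: it is $2$-competitive on every time window, up to a constant additive slack.
We determine how much of this property is compatible with learning.
If an algorithm is $2$-competitive with slack $\alpha$ on every window and in every realization, then its regret against a single expert is $\Omega(e^{-\kappa\alpha}\OPT)$, where $\kappa\approx0.5936$ is the positive root of $1-\kappa=2e^{-1-\kappa}$.
We also construct an algorithm that adds the window guarantee to the result of Harada et al.\ at an additional regret of $O(e^{-\kappa\alpha}\OPT)$.
Thus, constant slack forces linear regret, and slack $\beta\ln\OPT+O(1)$ permits square-root regret if and only if $\beta\ge1/(2\kappa)\approx0.8423$.
We obtain the exact exponent for every ratio $c\ge2$.
\end{abstract}

\section{Introduction}

In TCP acknowledgment, packets arrive over time and wait until the receiver acknowledges them.
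The receiver pays one per acknowledgment, however many packets it covers, and one per packet for each unit of waiting time.
The best deterministic competitive ratio is two.
It is attained by the greedy algorithm, which acknowledges once the pending packets have accumulated one unit of waiting cost \citep{dgs}.

\citet{hks} showed that almost the same ratio can be kept while learning from $k$ online experts.
Their randomized algorithm never pays more than $2+\varepsilon$ times the offline optimal cost $\OPT$, and its expected regret is $O(\sqrt{\OPT\log(k+1)}+\log(1/\varepsilon))$.
They also proved that neither term can be improved.

Their algorithm finances learning from the budget saved since time zero.
This budget can grow linearly in $\OPT$, so the guarantee says little about a stretch of time late in a long connection.
The greedy algorithm does not rely on savings.
On \emph{every} time window, it pays at most twice the optimal cost of that window, plus two.
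We call the additive term of such a guarantee its \emph{slack}.

We ask how far the result of \citet{hks} can be strengthened in this direction.
If the competitive guarantee must hold on every window and in every realization, how much slack does a learner need?

\subsection{Our results}

We determine the tradeoff between slack and regret up to constant factors.
Fix a ratio $c\ge2$, and define $\lambda>0$ and $\kappa$ by
\begin{align}
 \frac{\lambda}{1-e^{-\lambda}}=c,\qquad \kappa=\frac{\lambda-1}{c-1}.
 \label{eq:exponent}
\end{align}
We have $\kappa\approx0.5936$ for $c=2$, and $0<\kappa<1$ for every $c\ge2$.
Constants in asymptotic notation may depend on $c$.

\begin{informaltheorem}[Upper bound; see Theorem~\ref{thm:upper}]
There is a constant $\alpha_0$ with the following property.
For all $\alpha\ge\alpha_0$, $0<\varepsilon<1$, and $k\ge1$ experts, some randomized online algorithm is always $c$-competitive with slack $\alpha$ on every window, always pays at most $(c+\varepsilon)\OPT$ in total, and has expected regret
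\[
 O\left(1+\sqrt{\OPT\log k}+\log\frac1\varepsilon+e^{-\kappa\alpha}\OPT\right).
\]
\end{informaltheorem}

The last term is linear in $\OPT$.
It cannot be avoided, even with one expert.

\begin{informaltheorem}[Lower bound; see Theorem~\ref{thm:lower}]
There is a deterministic expert $A_\star$ with the following property.
If a randomized online algorithm is always $c$-competitive with slack $\alpha$ on every window, then for every sufficiently large $h$, its expected regret against $A_\star$ is $\Omega(e^{-\kappa\alpha}\OPT)$ on some input with $h\le\OPT\le2h$.
\end{informaltheorem}

Our algorithm also handles a slack that grows with the optimal cost of the input seen so far, without knowing $\OPT$.
For slack $\beta\ln\OPT+O(1)$ and fixed $k\ge2$, the optimal regret is
\[
 \Theta\bigl(\OPT^{\max\{1/2,\;1-\kappa\beta\}}\bigr)
\]
(Corollary~\ref{cor:tight}).
In particular, the guarantees of \citet{hks} can be supplemented by ratio two on every window with slack $0.843\ln\OPT+O(1)$, but not with slack $0.842\ln\OPT+O(1)$.
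A larger ratio helps little, since the critical coefficient $1/(2\kappa)$ exceeds $1/2$ for every $c$.

\subsection{Overview of techniques}

\paragraph{Profiting from an unsafe algorithm.}
Any algorithm $A$ can be made safe on windows by a \emph{guard}.
The guard follows $A$, keeps a reserve of at most about $\alpha$, and interrupts $A$ when the reserve runs out.
An interruption has constant expected cost, but $A$ may cause linearly many of them.
Our main step shows that such an algorithm can be improved.
We perturb $A$ by adding and removing fractional acknowledgments in proportion to $e^{-\kappa R}$, where $R$ is the current reserve.
The resulting algorithm $\cT(A)$ saves a constant for every interruption of $A$ and loses only $O(1+e^{-\kappa\alpha}\OPT)$ otherwise.

\paragraph{Improving a random number of times.}
The algorithm $\cT(A)$ may itself be interrupted often, and its savings pay only for the interruptions of $A$.
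We therefore apply $\cT$ a geometrically distributed number of times.
For this distribution, the expected total savings are proportional to the expected number of interruptions of the \emph{last} algorithm, which is the one we guard.

\paragraph{Conditioning a fair input.}
For the lower bound, we start from a random input on which no online algorithm can noticeably beat the expert in expectation.
With probability $\Omega(e^{-\kappa\alpha})$, the expert violates the window guarantee by more than one.
On this event, every safe algorithm beats the expert.
It must therefore lose to the expert on the complementary event, and we condition on that event.

\subsection{Related work}

\paragraph{Competitive analysis of TCP acknowledgment.}
The optimal ratio in expectation is $e/(e-1)$ \citep{seiden,kkr}.
Our lower bound uses Seiden's rapidly growing bursts and the exponential distribution familiar from ski rental \citep{kmmo}.
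Our perturbation builds on the fractional primal-dual algorithm and the rounding of \citet{bjn}; see also \citet{bn}.
\citet{bms} steer that algorithm by a prediction and obtain multiplicative guarantees in expectation, which also involve the function $\lambda/(1-e^{-\lambda})$.
\citet{schiavo} bounds the additive loss of the greedy rule by the number of changes in the arrival rate.

\paragraph{Guarantees on the realized cost.}
\citet{dinitz} and \citet{basiak} trade the expected ratio against bounds on the realized ratio, the latter also for TCP acknowledgment.
\citet{komm} turn expected ratios into ratios that hold with high probability.
These works constrain the cost of the whole input and do not consider regret.

\paragraph{Simultaneous competitive and regret guarantees.}
The closest work is \citet{hks}.
We use their model, their learner, and their lower bounds in $k$ and $\varepsilon$, and Section~\ref{sec:recovery} is a variant of their procedure for increasing the budget.
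They do not consider windows.
\citet{andrew} prove that the two kinds of guarantee are incompatible in smoothed online convex optimization.
Building on \citet{kp}, \citet{dm} combine a competitive ratio on the whole input with regret bounds on every interval, both in expectation.
Their lower bound for interval regret resembles ours in that it accumulates an exponentially small loss over many short intervals.
In our setting, the local requirement is the competitive one, and it binds every realization.

\section{Model}
\label{sec:model}

We adopt the model of \citet{hks}.
Packets $1,\ldots,n$ arrive at times $0\le a_1\le\cdots\le a_n$, fixed by an oblivious adversary, and the end of the input is not announced.
At any time, after seeing the arrivals at that time, an algorithm with pending packets may serve all of them by an acknowledgment of cost one.
Every packet must be served eventually.
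Let $Q_A(t)$ be the set of packets that algorithm $A$ has pending after its decision at time $t$.
Its cost $C_A(t)$ through time $t$ is the number of its acknowledgments in $[0,t]$ plus $\int_0^t|Q_A(v)|\,dv$, and $C_A$ is its total cost.
The symbol $0^-$ denotes a moment before all arrivals, at which all costs are zero.

The experts $A_1,\ldots,A_k$ are randomized online algorithms.
An algorithm $\ALG$ can simulate them and sees their decisions at time $t$ before making its own.
Its regret is $\Reg(\ALG)=\E[C_{\ALG}-\min_iC_{A_i}]$.
A guarantee holds \emph{always} if it holds for every input and every realization of the random choices.

For $0^-\le s<t$, let $\OPT^s(t)$ be the least cost through time $t$ of an offline schedule for the packets arriving in $(s,t]$, where packets may be left pending at $t$.
Write $\OPT(t)=\OPT^{0^-}(t)$; this equals the offline optimal cost $\OPT$ for large $t$.
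Cutting a schedule at an intermediate time shows that
\begin{align}
 \OPT^{s}(t)\ge\OPT^{s}(s')+\OPT^{s'}(t)\qquad(s<s'<t).
 \label{eq:super}
\end{align}

Let $\alpha\colon[0,\infty)\to[0,\infty)$ be nondecreasing, for example a constant.
We call $\ALG$ \emph{$(c,\alpha)$-window competitive} if it always satisfies
\begin{align}
 C_{\ALG}(t)-C_{\ALG}(s)\le c\,\OPT^s(t)+\alpha(\OPT(t))\qquad\text{for all }0^-\le s<t.
 \label{eq:window}
\end{align}
The greedy algorithm is $(2,2)$-window competitive: it pays at most two up to its first acknowledgment in a window, and it then starts afresh.

Throughout, $c\ge2$ is fixed.
The function $\lambda/(1-e^{-\lambda})$ is increasing, is less than $2$ at $\lambda=1$, and exceeds $c$ at $\lambda=c$.
Hence \eqref{eq:exponent} determines $\lambda\in(1,c)$ and $\kappa\in(0,1)$, and it implies
\begin{align}
 \frac{\lambda}{e^\lambda-1}=ce^{-\lambda}=c-\lambda=(c-1)(1-\kappa).
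 \label{eq:identities}
\end{align}

We use the following results without proof.

\begin{theorem}[{\citealp[Theorem~3.1 and Section~4]{hks}}]
\label{thm:hks}
Let $0<\varepsilon<1$.
\begin{enumerate}
\item[(a)] For any $k\ge1$ experts, some randomized online algorithm always pays at most $(2+\varepsilon)\OPT$ and has regret $O(\sqrt{\OPT\log(k+1)}+\log(1/\varepsilon))$.
\item[(b)] For each $k\ge2$, there is a family of at most $k$ experts such that, for every integer $h\ge1$, every randomized online algorithm has regret $\Omega(\min\{h,\sqrt{h\log k}\})$ on some input with $h\le\OPT\le3h/2$.
For algorithms that always pay at most $(2+\varepsilon)\OPT$, the bound is $\Omega(\min\{h,\sqrt{h\log k}+\log(1/\varepsilon)\})$.
\end{enumerate}
\end{theorem}

\section{Simultaneous window and regret guarantees}
\label{sec:upper}

Define
\[
 b=1+\frac1\kappa\ln\frac{2}{1-\kappa},\qquad
 \alpha_0=b+c+25,\qquad
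 H_\alpha(h)=\sum_{i=0}^{\lfloor h\rfloor}e^{-\kappa\alpha(i)}.
\]
For $c=2$, we have $\alpha_0<31$.
We do not optimize this constant or the running time.

\begin{theorem}
\label{thm:upper}
Let $0<\varepsilon<1$, and let $\alpha$ be nondecreasing with $\alpha(0)\ge\alpha_0$.
For any $k\ge1$ experts, there is a $(c,\alpha)$-window competitive algorithm $\ALG$ that always pays at most $(c+\varepsilon)\OPT$ and satisfies, on every input,
\[
 \Reg(\ALG)\le O\left(1+\sqrt{\OPT\log k}+\log\frac1\varepsilon+H_\alpha(\OPT)\right).
\]
\end{theorem}

Section~\ref{sec:levels} describes how $\OPT(t)$ grows.
Section~\ref{sec:recovery} gives a procedure that restores the budget, and Section~\ref{sec:guard} uses it to guard an arbitrary algorithm.
Section~\ref{sec:improve} contains the main step, which turns interruptions into savings.
Section~\ref{sec:full} proves the theorem.

\subsection{Levels of packets}
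\label{sec:levels}

The next lemma restates the classical dual solution for lot sizing (see, e.g., \citealp{lrs}) in the form that we need.
It assigns to packet $j$ a \emph{level} $z_j(t)\in[0,1]$ at each time $t\ge a_j$.
The packet is \emph{active} while its level is below one and \emph{frozen} afterwards.
Let $\Act(t)$ be the set of active packets.

\begin{lemma}
\label{lem:levels}
Levels can be assigned online so that each $z_j$ is continuous, nondecreasing, and piecewise linear, with $z_j(a_j)=0$ and $z_j(a_j+1)=1$, and so that
\begin{enumerate}
\item[(a)] $z_j'(t)\le|\{i\in\Act(t):z_i(t)\ge z_j(t)\}|$ for all but finitely many $t$;
\item[(b)] $\OPT(t)=\int_0^t|\Act(v)|\,dv$ for all $t$.
\end{enumerate}
Moreover, $\OPT(t)-\OPT(s)\le\OPT^s(t)+1$ for all $s<t$.
\end{lemma}

Appendix~\ref{app:levels} contains the proof.

\subsection{Restoring the budget}
\label{sec:recovery}

The \emph{budget} of the running algorithm is $\Phi(t)=c\,\OPT(t)-C_{\ALG}(t)$.
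As in \citet{hks}, we increase it by short randomized trials whose risk is proportional to the amount currently held.
Our trials differ from theirs, and the procedure also works at ratio exactly two.

A trial starts at a time $t_0$ with no pending packets and has a \emph{stake} $\delta\in(0,1/8]$.
Its \emph{gain} at time $t$ is $2\OPT^{t_0}(t)$ minus the cost paid in $(t_0,t]$.
By \eqref{eq:super}, the gain is at most $\Phi(t)-\Phi(t_0)$.
Let $W(s,t)=\sum_{j:\,s<a_j\le t}(t-a_j)$.
There are two kinds of trial.
\begin{itemize}
\item The \emph{early} trial acknowledges at the time $t_1$ with $W(t_0,t_1)=1-\delta$.
It acknowledges again, and ends, at the time $t_2$ with $W(t_1,t_2)=1$.
\item The \emph{late} trial first uses the rule of \citet{kkr}: it acknowledges at the first time $t_3$ at which, for some $j\ge1$, there are $j$ pending packets of age at least $1/j$.
It acknowledges again, and ends, at the time $t_4$ with $W(t_3,t_4)=1$.
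However, as soon as its gain reaches $5/4$, measured before any acknowledgment at that time, it \emph{exits}: it serves any pending packets and ends.
\end{itemize}
A trial may never end if the packets run out.

\begin{lemma}
\label{lem:trial}
Fix $t_0$, $\delta$, and the input.
\begin{enumerate}
\item[(a)] Each trial costs at most $5$. If it never ends, its gain is eventually nonnegative.
\item[(b)] The final gain is at least $-\delta$ for the early trial, at least $0$ for the late trial, and at least $1/4$ after an exit.
\item[(c)] If the early trial ends with gain less than $\delta$, then the late trial exits.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:trial} contains the proof.
A \emph{recovery} is an execution of Algorithm~\ref{alg:recovery}, and a \emph{pass} is an iteration of its outer loop.

\begin{algorithm2e}[htbp]
\caption{Recovery}
\label{alg:recovery}
\For{$\lceil8(b+13)\rceil$ passes}{
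 Set $p\gets\varepsilon/8$ in the first pass of the first recovery, and $p\gets1/8$ otherwise\;
 \While{$p<1/4$}{
  Run the early or the late trial, chosen by a fresh fair coin, with stake $p/2$\;
  Add the final gain of the trial to $p$\;
 }
}
\end{algorithm2e}

\begin{lemma}
\label{lem:recovery}
Consider a recovery that starts with no pending packets.
\begin{enumerate}
\item[(a)] If it returns, then no packets are pending and $\Phi$ has increased by at least $b+13$.
\item[(b)] Between any two of its moments, $\Phi$ decreases by at most $11$.
\item[(c)] If it is the first recovery and never returns, then the eventual change in $\Phi$ is at least $-\varepsilon/8$.
\item[(d)] Given the input and the preceding history, its expected cost is $O(1+\log(1/\varepsilon))$ if it is the first recovery, and $O(1)$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:trial}(b), a trial at worst halves $p$, so $p$ stays positive.
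A complete pass gains at least $1/8$, which proves (a).
Between two moments there are at most two partial trials, each costing at most $5$.
The complete trials between them form complete passes and at most two partial passes, each of which loses less than $1/4$.
This proves (b).
For (c), the unfinished trial eventually has nonnegative gain, and the earlier trials of its pass lose less than the initial value of $p$.
That value is $\varepsilon/8$ in the first pass.
In a later pass it is $1/8$, which the first pass has already gained.

For (d), we show that a pass with current value $p<1/4$ starts at most $V(p)=5\ln(1/p)$ more trials in expectation.
A trial that ends serves at least one packet, so we may use induction on the number of packets yet to arrive.
If at most one of the two kinds of trial leads to a further trial, which includes the base case, then the expected number is at most
\[
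 1+\tfrac12V(p/2)=V(p)+1-\tfrac52\ln\tfrac1{2p}\le V(p).
\]
If both do, then the late trial does not exit.
By Lemma~\ref{lem:trial}(c), the early trial gains at least $p/2$, and the expected number is at most
\[
 1+\tfrac12V(p)+\tfrac12V(3p/2)=V(p)+1-\tfrac52\ln\tfrac32\le V(p).
\]
Part (d) follows because each trial costs at most $5$ and the number of passes is constant.
\end{proof}

\subsection{Guarding an algorithm}
\label{sec:guard}

Let $A$ be a randomized online algorithm.
The guarded algorithm $\cG(A)$, given in Algorithm~\ref{alg:guard}, simulates $A$ from time zero and alternates between recoveries and \emph{epochs} in which it follows $A$.
During an epoch it maintains a \emph{reserve} $R$, which is capped at
\[
 \bar R(t)=\alpha(\lfloor\OPT(t)\rfloor)-c-25\ge b.
\]
The reserve changes by the same amounts as $c\,\OPT(t)-C_A(t)$, except that increases beyond the cap are discarded.
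Explicitly, $R$ drops by one at each acknowledgment of $A$, and otherwise
\begin{align}
 R'=c\,|\Act|-|Q_A|-\ell,\qquad\text{where }
 \ell=\ind\{R=\bar R\}\cdot\max\{c\,|\Act|-|Q_A|,\,0\}.
 \label{eq:reserve}
\end{align}

\begin{algorithm2e}[htbp]
\caption{The guarded algorithm $\cG(A)$}
\label{alg:guard}
\While{true}{
 Run Algorithm~\ref{alg:recovery}\;
 Set $R\gets b$\tcp*{An epoch starts, after all events at this time}
 Until $R\le0$, update $R$ and serve any pending packets whenever $A$ acknowledges\;
 Serve any pending packets\nllabel{line:close}\tcp*{The epoch has been interrupted}
}
\end{algorithm2e}

Note that $-1<R\le\bar R$ throughout an epoch.
Let $N(A)$ be the number of interrupted epochs.
Since every completed recovery serves a packet, $N(A)\le n$.

\begin{lemma}
\label{lem:guard}
The algorithm $\cG(A)$ is $(c,\alpha)$-window competitive and always pays at most $(c+\varepsilon)\OPT$.
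Moreover, for a constant $K>0$ depending only on $c$,
\[
 \E[C_{\cG(A)}-C_A]\le K\,\E[N(A)]+O(1+\log(1/\varepsilon)).
\]
\end{lemma}

\begin{proof}
An epoch starts with no pending packets, so the pending set of $\cG(A)$ remains contained in that of $A$ during the epoch.
Hence $\cG(A)$ pays no more than $A$ on any part of an epoch.
Outside the epochs, it pays for the first recovery, and for at most one acknowledgment and one recovery per interruption.
The cost bound follows from Lemma~\ref{lem:recovery}(d).

Call a recovery, together with the preceding execution of line~\ref{line:close} if there is one, a \emph{gap}.
Between two moments of one gap, $\Phi$ decreases by at most $12$.
Within an epoch, $\Phi-R$ is nondecreasing.
From the end of one epoch to the start of the next, $\Phi$ increases by at least $b+12$ and $R$ by at most $b+1$.
Thus, $\Phi-R$ is nondecreasing on the union of all epochs.

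For moments $s<t$ in epochs, this gives $\Phi(s)-\Phi(t)\le R(s)-R(t)\le\bar R(t)+1$.
Allowing for a partial gap at each end, we obtain $\Phi(s)-\Phi(t)\le\bar R(t)+25$ for arbitrary $s<t$.
By Lemma~\ref{lem:levels},
\[
 C_{\cG(A)}(t)-C_{\cG(A)}(s)\le c\,(\OPT^s(t)+1)+\bar R(t)+25\le c\,\OPT^s(t)+\alpha(\OPT(t)).
\]

If the first recovery returns, then $\Phi-R\ge13$ in all epochs.
Hence $\Phi\ge12$ in all epochs and $\Phi\ge0$ in all later gaps.
Otherwise, Lemma~\ref{lem:recovery}(c) shows that eventually $\Phi\ge-\varepsilon/8$.
Since $\OPT\ge1$ on nonempty inputs, the total cost is at most $(c+\varepsilon)\OPT$ in both cases.
\end{proof}

\subsection{Turning interruptions into savings}
\label{sec:improve}

\begin{lemma}
\label{lem:improve}
Let $\eta=(1-\kappa)e^{-2\kappa}/2$.
For every randomized online algorithm $A$, there is a randomized online algorithm $\cT(A)$ such that, on every input,
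\[
 \E[C_{\cT(A)}-C_A]\le B-\eta\,\E[N(A)],\qquad\text{where }B=\eta+c\,e^{\kappa(c+25)}H_\alpha(\OPT).
\]
\end{lemma}

The algorithm $\cT(A)$ simulates $A$ and, on top of this execution, $\cG(A)$.
From them it computes a cumulative amount $x(t)$ of fractional acknowledgments, starting from $x(0^-)=0$, which it then rounds.

Set $r=\kappa/(1-\kappa)$ and $\gamma=1-e^{-\kappa}$.
Since $e^{-\kappa}\ge(2-\kappa)/(2+\kappa)\ge1-\kappa$ and $c\ge2$, we have
\begin{align}
 \gamma\le\frac{c\kappa}{c+\kappa}\le\kappa\le r,\qquad e^\kappa-1\le r,\qquad \kappa(1+r)=r.
 \label{eq:constants}
\end{align}
The size of the perturbation is
\[
 P=\begin{cases}(1-\kappa)e^{-\kappa(R+1)}&\text{during an epoch of }\cG(A),\\0&\text{otherwise.}\end{cases}
\]
Thus, $0\le P\le1-\kappa$.
For each packet $j$ that has arrived, define
\[
 u_j=\frac{e^{\lambda z_j}-1}{e^\lambda-1},\qquad
 w_j=\begin{cases}r\,u_j&\text{if }j\in Q_A,\\-\gamma(1-u_j)&\text{if }j\notin Q_A,\end{cases}\qquad
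 d_j=c\,\ind\{j\in\Act\}-\ind\{j\in Q_A\}.
\]
All these quantities depend on time, and sums over packets range over those that have arrived.
We have $u_j\in[0,1]$ and $w_j\in[-\gamma,r]$, and $u_j=1$ for a frozen packet.
Algorithm~\ref{alg:improve} processes simultaneous events in the following order: arrivals, an acknowledgment of $A$, and the start or end of an epoch.

\begin{algorithm2e}[htbp]
\caption{The improved algorithm $\cT(A)$}
\label{alg:improve}
Draw $U$ uniformly from $[0,1)$, and simulate $A$ and $\cG(A)$\;
Between events, increase $x$ at rate $x'=P\bigl(\sum_j(w_j+\kappa d_j)+\kappa r\ell\bigr)$\;
When $A$ acknowledges, $P$ jumps from $P^-$ to $P^+=e^\kappa P^-$; add $1-(P^+-P^-)$ to $x$\;
When an epoch starts, add $rP$ to $x$, using the new value of $P$\;
When an epoch ends, add $\gamma P$ to $x$, using the value of $P$ before it is reset to zero\;
Whenever $\lfloor x+U\rfloor$ increases, serve any pending packets\;
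\end{algorithm2e}

Let $x_j(t)=x(t)-x(a_j^-)$ be the amount of acknowledgment that packet $j$ has received.
The next lemma is where the value of $\kappa$ matters.

\begin{lemma}
\label{lem:invariant}
The function $x$ is nondecreasing, and $x_j\ge\ind\{j\notin Q_A\}+Pw_j$ from time $a_j$ on.
\end{lemma}

\begin{proof}
In this proof, ``pending'' and ``served'' refer to $A$.
The jumps of $x$ are nonnegative because $0\le P\le1$.
For a pending packet, $w_j+\kappa d_j$ is at least $(c-1)\kappa$ if it is active and equals $r-\kappa$ if it is frozen.
For a served packet, it is at least $c\kappa-\gamma$ if it is active and equals zero if it is frozen.
Hence $x'\ge0$.

Let $g_j=x_j-\ind\{j\notin Q_A\}-Pw_j$.
This quantity is zero when $j$ arrives, and we show that it never decreases.

\emph{Jumps.}
At the start of an epoch, $g_j$ increases by $P(r-w_j)\ge0$.
At the end of an epoch, it increases by $P(\gamma+w_j)\ge0$.
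Now suppose that $A$ acknowledges.
If $j$ was served earlier, then $w_j\le0$ is unchanged and neither $x_j$ nor $P$ decreases, so $g_j$ does not decrease.
If $j$ was pending, then, using $P^+-P^-=\gamma P^+$, the change in $g_j$ is
\[
 (1-\gamma P^+)-1+\gamma P^+(1-u_j)+P^-ru_j=P^-u_j\bigl(r-(e^\kappa-1)\bigr)\ge0.
\]

\emph{Continuous change.}
Outside epochs, $g_j'=0$.
In an epoch, \eqref{eq:reserve} gives $P'=-\kappa P(\sum_id_i-\ell)$, and therefore
\begin{align}
 \frac{g_j'}{P}=\sum_iv_{ij}+\kappa\ell\,(r-w_j)-w_j',\qquad\text{where }v_{ij}=w_i+\kappa d_i(1+w_j).
 \label{eq:derivative}
\end{align}
The middle term is nonnegative.
Let $\mu_j=r$ if $j$ is pending and $\mu_j=\gamma$ if it is served.
By \eqref{eq:identities},
\[
 w_j'=m_jz_j',\qquad\text{where }m_j=\mu_j\bigl(\lambda u_j+(c-1)(1-\kappa)\bigr)>0.
\]
By Lemma~\ref{lem:levels}(a), it now suffices to prove two claims: $v_{ij}\ge0$ for every $i$, and $v_{ij}\ge m_j$ for every active $i$ with $u_i\ge u_j$.

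If $i$ is frozen and served, then $v_{ij}=0$.
If $i$ is frozen and pending, then $v_{ij}=r-\kappa(1+w_j)\ge r-\kappa(1+r)=0$.

Let $i$ be active.
Then $d_i>0$, so $v_{ij}$ is nondecreasing as a function of $u_i$ and of $u_j$.
Both claims thus follow if $v_{ij}\ge m_j$ whenever $u_i=u_j=u\in[0,1]$; the first claim uses the case $u=0$.
The difference $v_{ij}-m_j$ is affine in $u$, so we only need to check $u=0$ and $u=1$.
Using $m_j=c\mu_j$ at $u=1$, we obtain the following values of $v_{ij}-m_j$.
\[
\begin{array}{ll|cc}
 i&j&u=0&u=1\\\hline
 \text{pending}&\text{pending}&0&0\\
 \text{served}&\text{pending}&\kappa-\gamma&0\\
 \text{pending}&\text{served}&(c-1)(\kappa-\gamma)&r+(c-1)\kappa-c\gamma\\
 \text{served}&\text{served}&c\kappa-\gamma(c+\kappa)&c(\kappa-\gamma)
\end{array}
\]
All entries are nonnegative by \eqref{eq:constants}.
Hence \eqref{eq:derivative} is nonnegative.
\end{proof}

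\begin{proof}[Proof of Lemma~\ref{lem:improve}]
Fix the realizations of $A$ and $\cG(A)$, so that only $U$ is random.
The number of acknowledgments of $\cT(A)$ is at most $\lfloor x(\infty)+U\rfloor$, whose expectation is $x(\infty)$.
The probability that packet $j$ is pending under $\cT(A)$ is at most
\[
 \max\{1-x_j,0\}\le\ind\{j\in Q_A\}-Pw_j.
\]
Here we used Lemma~\ref{lem:invariant} and the fact that the right-hand side is nonnegative, since $Pr\le\kappa$.
Once $j$ is frozen and served by $A$, we have $x_j\ge1$, so $\cT(A)$ serves every packet for every $U$.
It follows that
\begin{align}
 \E_U[C_{\cT(A)}]-C_A\le\int_0^\infty\Bigl(x'-P\sum_jw_j\Bigr)dt-\sum_{\text{acknowledgments of }A}(P^+-P^-)+\sum_{\text{starts}}rP+\sum_{\text{ends}}\gamma P,
 \label{eq:accounting}
\end{align}
where the last two sums are over the starts and ends of epochs.

The integrand vanishes outside epochs.
Within an epoch, it equals
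\[
 \kappa P\Bigl(\sum_jd_j+r\ell\Bigr)=-P'+\kappa(1+r)P\ell.
\]
We have $\ell\le c\,|\Act|$, and $\ell=0$ unless $R=\bar R$.
Lemma~\ref{lem:levels}(b) therefore bounds the total contribution of the term $\kappa(1+r)P\ell$ by
\[
 c\int_0^\infty e^{-\kappa\bar R(t)}|\Act(t)|\,dt\le c\,e^{\kappa(c+25)}H_\alpha(\OPT).
\]

The other terms of \eqref{eq:accounting} telescope within each epoch.
Let $P_{\mathrm{start}}$ and $P_{\mathrm{end}}$ be the first and last values of $P$ in an epoch.
The choice of $b$ gives $(1+r)P_{\mathrm{start}}=e^{-\kappa(b+1)}=\eta$.
An interrupted epoch ends with $R\le0$, so it contributes
\[
 (1+r)P_{\mathrm{start}}-(1-\gamma)P_{\mathrm{end}}\le\eta-(1-\kappa)e^{-2\kappa}=-\eta.
\]
At most one epoch is never interrupted, and it contributes at most $(1+r)P_{\mathrm{start}}=\eta$.
Thus, \eqref{eq:accounting} is at most $B-\eta N(A)$.
Averaging over the fixed realizations completes the proof.
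\end{proof}

\subsection{The full algorithm}
\label{sec:full}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $k=1$, let $A^{(0)}$ be the expert.
Otherwise, let $A^{(0)}$ be the algorithm of Theorem~\ref{thm:hks}(a) with parameter $1/2$.
In both cases, $\Reg(A^{(0)})=O(1+\sqrt{\OPT\log k})$.
Define $A^{(i+1)}=\cT(A^{(i)})$, with fresh randomness for each $i$.
Let $q=K/(K+\eta)$, and draw an independent integer $I\ge0$ with $\Pr[I=i]=(1-q)q^i$.
Our algorithm is
\[
 \ALG=\cG(A^{(I)}).
\]
It simulates a constant number of algorithms in expectation, apart from $A^{(0)}$ and its experts.
Both competitive guarantees follow from Lemma~\ref{lem:guard}.

Fix the input, and let $n_i=\E[N(A^{(i)})]\in[0,n]$.
Lemma~\ref{lem:improve} gives $\E[C_{A^{(j)}}-C_{A^{(0)}}]\le\sum_{i<j}(B-\eta n_i)$ for every $j$.
Since $\Pr[I>i]=q^{i+1}=(K/\eta)\Pr[I=i]$, we obtain
\[
 \E[C_{A^{(I)}}-C_{A^{(0)}}]\le\sum_{i\ge0}\Pr[I>i]\,(B-\eta n_i)=\frac{KB}{\eta}-K\,\E[n_I].
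\]
On the other hand, Lemma~\ref{lem:guard} gives
\[
 \E[C_{\ALG}-C_{A^{(I)}}]\le K\,\E[n_I]+O(1+\log(1/\varepsilon)).
\]
When we add these inequalities, the terms $K\,\E[n_I]$ cancel.
Hence
\[
 \Reg(\ALG)\le\Reg(A^{(0)})+O\bigl(1+\log(1/\varepsilon)+H_\alpha(\OPT)\bigr).\qedhere
\]
\end{proof}

\section{Lower bounds}
\label{sec:lower}

We first show that the dependence on the slack in Theorem~\ref{thm:upper} is optimal.
We then combine the bounds.

\subsection{Dependence on the slack}

Let $A_\star$ be the deterministic algorithm that acknowledges when exactly one packet arrives at the current time, or when its oldest pending packet has waited one time unit.
It does not depend on $c$ or on the slack.

\begin{theorem}
\label{thm:lower}
There is a constant $h_0$, depending only on $c$, with the following property.
Let $\alpha\ge0$ and $h\ge h_0(\alpha+1)$.
Suppose that a randomized online algorithm $\ALG$ satisfies \eqref{eq:window} with the constant slack $\alpha$, in every realization, on all inputs with $\OPT\le2h$.
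Then some input with $h\le\OPT\le2h$ satisfies
\[
 \E[C_{\ALG}]-C_{A_\star}\ge\Omega(e^{-\kappa\alpha}h).
\]
\end{theorem}

The input is driven by a random walk.
Let $X_1,X_2,\ldots$ be independent exponential random variables of mean one, and set
\[
 \xi_i=X_i-c\min\{X_i,1\},\qquad S_i=\xi_1+\cdots+\xi_i.
\]
For an integer $m\ge1$, let $L$ be the first index $i\ge1$ with $S_i\le0$, $S_i>\alpha+1$, or $i=m$.
Call the outcome \emph{bad} if $S_L>\alpha+1$, and \emph{good} otherwise.
The next lemma is a Cram\'er--Lundberg estimate; see \citet{aa} for the method.

\begin{lemma}
\label{lem:walk}
For a suitable $m=O(\alpha+1)$, the probability $\pi$ of a bad outcome satisfies $\Omega(e^{-\kappa\alpha})\le\pi\le1/2$, and $\E[L]=O(1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:exponent} and \eqref{eq:identities},
\[
 \E[e^{\kappa\xi_1}]=\int_0^1e^{-\lambda x}\,dx+\int_1^\infty e^{\kappa(x-c)-x}\,dx
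 =\frac{1-e^{-\lambda}}{\lambda}+\frac{e^{-\lambda}}{1-\kappa}=\frac1c+\frac{c-1}{c}=1.
\]
By Jensen's inequality, $\rho=\E[e^{\kappa\xi_1/2}]<1$, and by Markov's inequality, $\Pr[S_i>0]\le\rho^i$.
Hence $\E[L]\le1/(1-\rho)$.
Also, $\pi\le\Pr[\xi_1>0]=e^{-c}\le1/2$.

Let $\theta=\E[\max\{1-e^{\kappa\xi_1},0\}]>0$, and let $m$ be the least integer with $e^{\kappa(\alpha+1)}\rho^m\le\theta/2$.
Optional stopping gives $\E[e^{\kappa S_L}-1]=0$.
We split this expectation into three parts.
The event $S_L\le0$ contributes at most $-\theta$, because it contains the event $\xi_1\le0$, on which $L=1$.
The event $0<S_L\le\alpha+1$ implies $S_m>0$, so it contributes at most $\theta/2$.
Finally, a positive step equals $X_i-c$.
By memorylessness, the overshoot $S_L-(\alpha+1)$ of a bad outcome is therefore exponential with mean one.
Bad outcomes thus contribute at most $\pi e^{\kappa(\alpha+1)}/(1-\kappa)$.
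It follows that $\pi\ge\frac12\theta(1-\kappa)e^{-\kappa(\alpha+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $m$ and $\pi$ from Lemma~\ref{lem:walk}, and choose $h_0$ so that $h\ge m+1$.
Fix an integer $M>\max\{2m/\pi,\ \alpha+c+2\}$.

\paragraph{The input.}
A \emph{phase} with outcome $(X_1,\ldots,X_L)$ consists of $L$ consecutive rounds.
Round $i$ begins with a burst of simultaneous arrivals that brings the number of packets in the phase to $M^i$, and it lasts $X_i/M^i$ time units.
Each round includes its first moment but not its last.
When round $L$ ends, a single \emph{closing packet} arrives.

An offline schedule can acknowledge at the beginning of each round with $X_i>1$ and wait in the other rounds.
It then pays at most $\sum_{i\le L}\min\{X_i,1\}$ during the rounds.
In particular, the optimal cost of a phase lies in $[1,L+1]$.

In a good phase, $X_i\le\xi_i+c\le\alpha+1+c$ for all $i\le L$.
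The phase therefore lasts at most $(\alpha+1+c)/(M-1)<1$ time units.
Every burst contains at least two packets, so $A_\star$ acknowledges only at the closing packet and pays exactly $1+\sum_{i\le L}X_i$.

The random input consists of independent phases starting at times $3,6,9,\ldots$, each \emph{conditioned on being good}.
Consecutive phases are more than two time units apart, so the optimal cost is additive over phases.
We stop after the first phase that brings it to at least $h$.
Then $h\le\OPT\le h+m+1\le2h$.
The number $J$ of phases is at most $\lceil h\rceil$.
By Lemma~\ref{lem:walk}, $\E[L+1\mid\text{good}]=O(1)$, so Wald's identity gives $\E[J]=\Omega(h)$.

\paragraph{Regret in one phase.}
Fix the random choices of $\ALG$.
Fix also the phases before a phase that starts at time $\tau$.
For the moment, let this phase have its \emph{unconditioned} distribution and let the input end with it.
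All these inputs have $\OPT\le2h$, so the window guarantee applies to them.
Let $Y$ be the cost of $\ALG$ during the rounds of the phase, and let $Z=Y-\sum_{i\le L}X_i$.

Condition on $X_1,\ldots,X_{i-1}$, and suppose that round $i$ takes place.
Let $y/M^i$ be the time for which $\ALG$ would wait from the beginning of this round until its next acknowledgment if nothing else arrived.
The burst contains at least $(1-1/M)M^i$ packets.
Hence the expected cost of $\ALG$ in the round is at least
\[
 \Bigl(1-\frac1M\Bigr)\E[\min\{X_i,y\}]+\Pr[X_i>y]=\Bigl(1-\frac1M\Bigr)(1-e^{-y})+e^{-y}\ge\E[X_i]-\frac1M.
\]
Summing over the at most $m$ rounds yields
\begin{align}
 \E[Z]\ge-m/M\ge-\pi/2.
 \label{eq:fair}
\end{align}

Let $\tau'$ be the arrival time of the closing packet.
The window $(\tau-1,\tau']$ contains only the packets of this phase, so \eqref{eq:window} gives
\[
 Y\le c\sum_{i\le L}\min\{X_i,1\}+\alpha,\qquad\text{that is,}\qquad Z\le\alpha-S_L.
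\]
Thus, $Z<-1$ for every bad outcome.
Together with \eqref{eq:fair}, this implies $\E[Z\cdot\ind\{\text{good}\}]\ge\pi/2$, and hence
\[
 \E[Z\mid\text{good}]\ge\pi/2.
\]
In a good phase, the closing packet costs $\ALG$ at least one more during $[\tau',\tau+3)$, through either an acknowledgment or waiting.
The cost of $\ALG$ minus that of $A_\star$ during $[\tau,\tau+3)$ is therefore at least $Z$.

\paragraph{Total regret.}
Whether a phase is present is determined by the earlier phases.
Summing over phases gives expected regret at least $\E[J]\,\pi/2=\Omega(e^{-\kappa\alpha}h)$ on the random input.
The input distribution does not depend on the random choices of $\ALG$.
Averaging over these choices, we find a fixed input with at least this expected regret.
\end{proof}

\subsection{The optimal tradeoff}

For a class of algorithms, the \emph{optimal regret} at size $h$ is the best bound that the class can guarantee for all families of $k$ experts and all inputs with $\OPT\le h$.

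\begin{corollary}
\label{cor:tight}
Let $k\ge2$ and $h\ge2$.
\begin{enumerate}
\item[(a)] Let $c=2$, $0<\varepsilon<1$, and $\alpha\ge\alpha_0$.
For $(2,\alpha)$-window competitive algorithms that always pay at most $(2+\varepsilon)\OPT$, the optimal regret is
\[
 \Theta\left(\min\left\{h,\ \sqrt{h\log k}+\log\frac1\varepsilon+e^{-\kappa\alpha}h\right\}\right).
\]
\item[(b)] Fix $c\ge2$, $k$, $\beta\ge0$, and $\alpha_1\ge\alpha_0$, and let $\alpha(v)=\alpha_1+\beta\ln(1+v)$.
For $(c,\alpha)$-window competitive algorithms, the optimal regret is $\Theta(h^{\max\{1/2,\,1-\kappa\beta\}})$ as $h\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}, with $\varepsilon=1/2$ in (b); its bound on the total cost also gives regret $O(h)$.
For the lower bounds, apply Theorem~\ref{thm:hks}(b) with $\lfloor h/2\rfloor$ and Theorem~\ref{thm:lower} with $h/2$, using the constant slack $\alpha(h)$ in (b), and take the larger bound.
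In (b), the size condition of Theorem~\ref{thm:lower} holds for large $h$.
If it fails in (a), then $e^{-\kappa\alpha}h=O(1)$, and Theorem~\ref{thm:hks}(b) suffices.
\end{proof}

Two natural relaxations do not remove the linear regret at constant slack.
First, we could assume that the experts are themselves competitive.
However, the algorithm of Theorem~\ref{thm:hks}(a), run with $A_\star$ as its only expert, always pays at most $(2+\varepsilon)\OPT$ and has expected cost at most $C_{A_\star}+o(\OPT)$.
Theorem~\ref{thm:lower} therefore gives linear regret against this algorithm as well.

Second, we could replace the right-hand side of \eqref{eq:window} by $F(\OPT^s(t))$ for an arbitrary nondecreasing function $F\colon[0,\infty)\to[0,\infty)$.
In the proof of Theorem~\ref{thm:lower}, take $m=1$, call a phase bad if $X_1>F(1)+1$, and choose $M$ sufficiently large.
Since $Y\le F(1)$, we again have $Z<-1$ for bad outcomes, and the same argument gives regret $\Omega(e^{-F(1)}\OPT)$.
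Hence no algorithm with sublinear regret can always bound its cost on a window by a function of that window's optimal cost alone.

\begin{thebibliography}{99}

\bibitem[Andrew et~al.(2013)]{andrew}
L.~Andrew, S.~Barman, K.~Ligett, M.~Lin, A.~Meyerson, A.~Roytman, and A.~Wierman.
A tale of two metrics: Simultaneous bounds on competitiveness and regret.
In \emph{COLT}, 2013.

\bibitem[Asmussen and Albrecher(2010)]{aa}
S.~Asmussen and H.~Albrecher.
\emph{Ruin Probabilities}.
World Scientific, second edition, 2010.

\bibitem[Bamas et~al.(2020)]{bms}
\'E.~Bamas, A.~Maggiori, and O.~Svensson.
The primal-dual method for learning augmented algorithms.
In \emph{NeurIPS}, 2020.

\bibitem[Basiak et~al.(2026)]{basiak}
M.~Basiak, M.~Bienkowski, Y.~Shin, and A.~Tatarczuk.
Pure tail constraints for online problems.
arXiv:2609.35337, 2026.

\bibitem[Buchbinder et~al.(2007)]{bjn}
N.~Buchbinder, K.~Jain, and J.~Naor.
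Online primal-dual algorithms for maximizing ad-auctions revenue.
In \emph{ESA}, 2007.

\bibitem[Buchbinder and Naor(2009)]{bn}
N.~Buchbinder and J.~Naor.
The design of competitive online algorithms via a primal-dual approach.
\emph{Foundations and Trends in Theoretical Computer Science}, 3(2--3), 2009.

\bibitem[Daniely and Mansour(2019)]{dm}
A.~Daniely and Y.~Mansour.
Competitive ratio versus regret minimization: Achieving the best of both worlds.
In \emph{ALT}, 2019. arXiv:1904.03602.

\bibitem[Dinitz et~al.(2024)]{dinitz}
M.~Dinitz, S.~Im, T.~Lavastida, B.~Moseley, and S.~Vassilvitskii.
Controlling tail risk in online ski-rental.
In \emph{SODA}, 2024.

\bibitem[Dooly et~al.(2001)]{dgs}
D.~R. Dooly, S.~A. Goldman, and S.~D. Scott.
On-line analysis of the TCP acknowledgment delay problem.
\emph{Journal of the ACM}, 48(2), 2001.

\bibitem[Harada et~al.(2026)]{hks}
T.~Harada, Y.~Kawase, and H.~Sumita.
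Simultaneous competitive and regret guarantees for TCP acknowledgment.
arXiv:2610.13571, 2026.

\bibitem[Kapralov and Panigrahy(2011)]{kp}
M.~Kapralov and R.~Panigrahy.
Prediction strategies without loss.
In \emph{NIPS}, 2011.

\bibitem[Karlin et~al.(2003)]{kkr}
A.~R. Karlin, C.~Kenyon, and D.~Randall.
Dynamic TCP acknowledgment and other stories about $e/(e-1)$.
\emph{Algorithmica}, 36(3), 2003.

\bibitem[Karlin et~al.(1994)]{kmmo}
A.~R. Karlin, M.~S. Manasse, L.~A. McGeoch, and S.~Owicki.
Competitive randomized algorithms for nonuniform problems.
\emph{Algorithmica}, 11(6), 1994.

\bibitem[Komm et~al.(2013)]{komm}
D.~Komm, R.~Kr\'alovi\v{c}, R.~Kr\'alovi\v{c}, and T.~M\"omke.
Randomized online computation with high probability guarantees.
arXiv:1302.2805, 2013.

\bibitem[Levi et~al.(2006)]{lrs}
R.~Levi, R.~O. Roundy, and D.~B. Shmoys.
Primal-dual algorithms for deterministic inventory problems.
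\emph{Mathematics of Operations Research}, 31(2), 2006.

\bibitem[Schiavo(2026)]{schiavo}
V.~Schiavo.
A sharp additive bound for the threshold rule in repeated rent-or-buy.
arXiv:2611.06955, 2026.

\bibitem[Seiden(2000)]{seiden}
S.~S. Seiden.
A guessing game and randomized online algorithms.
In \emph{STOC}, 2000.

\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:levels}}
\label{app:levels}

Each packet is active on arrival.
For packets that have arrived, define
\[
 y_i(t)=\int_{a_i}^t|\Act(v)\cap\{1,\ldots,i\}|\,dv,\qquad
 z_j(t)=\max\{y_i(t):i\ge j,\ a_i\le t\}.
\]
Packet $j$ freezes at the first time $f_j$ with $z_j(f_j)=1$.
Once $y_i$ reaches one, packets $1,\ldots,i$ are all frozen, so $y_i\le1$ at all times.
The functions $z_j$ are continuous, nondecreasing, and piecewise linear, with $z_j(a_j)=0$.
Moreover, $a_j<f_j\le a_j+1$ and $f_1\le\cdots\le f_n$.

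At all but finitely many times, $z_j$ coincides locally with some $y_i$.
Then $z_j'$ is the number of active packets among $1,\ldots,i$, and each of them has level at least $y_i=z_j$.
This proves (a).

Consider any schedule for the packets arriving in $(s,t]$.
If one of its acknowledgments serves a set of packets with largest index $i$, then the total active time of this set after the acknowledgment is at most $y_i(t)\le1$.
All other active time of these packets through $t$ is waiting time in the schedule.
Hence the total active time through $t$ of the packets arriving in $(s,t]$ is at most $\OPT^s(t)$.
Taking $s=0^-$ gives $\int_0^t|\Act(v)|\,dv\le\OPT(t)$.

For the converse, call $i$ a \emph{leader} if it has the largest index among the packets that freeze at time $f_i$.
A leader satisfies $y_i(f_i)=1$.
We claim that packets $1,\ldots,i$ can then be served by time $a_i$ at cost at most $\sum_{j\le i}(f_j-a_j)$.
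Let $i'<i$ be the largest index with $f_{i'}\le a_i$, or zero if there is none.
If $i'>0$, then it is a leader, and we serve packets $1,\ldots,i'$ by induction.
We serve the others at time $a_i$.
Since $1=y_i(f_i)=\sum_{i'<j\le i}(f_j-a_i)$, this adds at most
\[
 1+\sum_{i'<j\le i}(a_i-a_j)=\sum_{i'<j\le i}(f_j-a_j),
\]
which proves the claim.
Apply it to the last packet frozen by time $t$, if there is one, and leave the active packets pending.
This schedule costs at most $\int_0^t|\Act(v)|\,dv$, which proves (b).

Finally, by (b), $\OPT(t)-\OPT(s)$ is the total active time in $(s,t]$.
Packets arriving after $s$ contribute at most $\OPT^s(t)$, as shown above.
The earlier packets contribute at most $y_i(t)\le1$, where $i$ is the last of them.

\subsection{Proof of Lemma~\ref{lem:trial}}
\label{app:trial}

A schedule either acknowledges or pays all the waiting cost, so $\OPT^s(t)\ge\min\{1,W(s,t)\}$.
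Compared with never acknowledging, an acknowledgment at time $v$ that serves $j$ packets saves $j(t-v)$ waiting cost through time $t$.
For the packets arriving after $t_0$, such a saving can exceed one exactly when $t>t_3$.
Therefore,
\begin{align}
 \OPT^{t_0}(t)=W(t_0,t)\ \text{ for }t\le t_3,\qquad
 \OPT^{t_0}(t)<W(t_0,t)\ \text{ for }t>t_3.
 \label{eq:rectangle}
\end{align}

The early trial costs at most $4-\delta$.
If it ends, then \eqref{eq:super} gives $\OPT^{t_0}(t_2)\ge2-\delta$, so its gain is at least $-\delta$.
If it receives a packet but never ends, then it pays $2-\delta$, while $\OPT^{t_0}(t)\ge1$ eventually.

By \eqref{eq:rectangle}, the gain of the late trial equals $W(t_0,t)$ until its first acknowledgment.
If it has not exited by time $t_3$, then $\omega=W(t_0,t_3)$ lies in $[1,5/4)$, and the gain after this acknowledgment is $\omega-1\ge0$.
If no further packet arrives, the gain cannot decrease.
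If the trial reaches $t_4$, then its cost is $\omega+3$ and $\OPT^{t_0}(t_4)\ge\omega+1$, so its gain is again at least $\omega-1$.
An exit costs at most one and leaves a gain of at least $1/4$.
In all cases the cost is at most $5/4+3$.
A trial that receives no packets has zero cost and gain.
This proves (a) and (b).

For (c), suppose that the early trial ends with gain less than $\delta$, so that $\OPT^{t_0}(t_2)<2$, and that the late trial does not exit.
Then $W(t_0,t_3)<5/4<2-\delta\le W(t_0,t_2)$, and hence $t_3<t_2$.
By \eqref{eq:rectangle}, an optimal schedule through $t_2$ acknowledges at least once.
Since it costs less than two, it acknowledges exactly once, at some time $v$, and
\[
 W(t_0,v)+W(v,t_2)<1.
\]
We have $v>t_1$ because $W(t_1,t_2)=1$, and $v<t_3$ because $W(t_0,t_3)\ge1$.
Consequently,
\[
 W(t_3,t_2)\le W(v,t_2)<1-W(t_0,t_1)=\delta.
\]
The late trial is thus still running at time $t_2$, with gain at least
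\[
 2(2-\delta)-\Bigl(\frac54+1+\delta\Bigr)=\frac74-3\delta>\frac54.
\]
It would therefore have exited, which is a contradiction.

\end{document}
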